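# The Trade-off between Fourier Measurements and Samples for Closely Spaced Gaussian Mixtures in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier approach to Gaussian mixture models replaces the samples by their empirical characteristic function at $m$ frequencies chosen in advance. We determine how many additional samples this costs when the components are closely spaced. We consider mixtures in $\mathbb R^D$ with identity covariance, at most $K$ components, means in the unit ball, separation $\Delta$ and weights at least $w$. We assume that $K$ is fixed, $w$ is below a constant and $\Delta\lesssim D^{-10}$, and that the measurements carry an error which may be exponentially small. For the best choice of $m\gtrsim D$ frequencies, the sample complexities are

$$\Theta\!\left(\frac{1+D^{2K-2}/m}{w^2\Delta^{4K-4}}\right)\ \text{for the model order }(K\ge3),\qquad \Theta\!\left(\frac{1+D^{2K-1}/m}{w^2\Delta^{4K-2}}\right)\ \text{for the means.}$$

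Thus an exponentially large grid can be thinned to order $D^{2K-2}$, respectively $D^{2K-1}$, frequencies without loss, and no further. In the same regime we determine the trade-off for averages of arbitrary bounded features, up to a factor equal to the number of bits of precision. It is a staircase, and at its corners the loss is the square root of the loss of the best Fourier design.

## 1 Introduction

### 1.1 Background

In a Gaussian location mixture, each observation has distribution $\sum_i w_i\mathcal N(\mu_i,\Sigma)$ with $\Sigma$ known. Two basic tasks are to find the number of components, called the model order, and to locate the means. Both become harder as the separation $\Delta$ and the minimal weight $w$ decrease.

The paper *Learning High-dimensional Gaussian Mixture Models via a Fourier Approach*, cited as [FA], treats both tasks through the empirical characteristic function

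$$\psi_n(t)=\frac1n\sum_{r=1}^n e^{\iota\langle t,x_r\rangle}.$$

It derives sample sizes of order $w^{-2}\Delta^{-(4K-4)}$ and $w^{-2}\Delta^{-(4K-2)}$, with constants depending on the dimension $D$. Its frequency grid has exponentially many points in $D$. It therefore reduces the dimension by principal component analysis (PCA), and suggests random projections as a cheaper alternative. We ask how far the grid can be thinned without looking at the data, and what the thinning costs in samples.

The rates are known when the raw samples are available. Wu & Yang (2020) and Doss et al. (2023) give minimax rates for the mixing distribution. Liu & Zhang (2026) prove that order recovery needs $\Theta(D\Delta^{-4}+\Delta^{-(4K-4)})$ samples for small $\Delta$, using PCA in the upper bound. Gassiat & Naulet (2026) also obtain the exponent $4K-4$ in every dimension. For a bounded number of random frequencies, an earlier version of Liu & Zhang (2026) gave the sufficient sample size $O(w^{-4}(\sqrt D/\Delta)^{8K-8})$.

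Estimation from finitely many values of $\psi_n$ also has a long history. Feuerverger & McDunnough (1981) showed that, in a fixed regular model, enough frequencies give nearly full efficiency. Compressive learning calls such a vector of averages a *sketch*, and gives sufficient sketch sizes for well-separated mixtures (Keriven et al., 2018; Gribonval et al., 2021). We know of no earlier matching bounds relating sketch size, dimension and sample size.

### 1.2 Problem Setting and Main Contributions

After whitening, we take $\Sigma=I_D$ with $D\ge2$. Let $\mathcal M$ be the set of probability measures on the unit ball with at most $K$ atoms, weights at least $w$, and pairwise distances at least $\Delta$. The samples $x_1,\dots,x_n$ are independent with law $\nu*\mathcal N(0,I_D)$, where $\nu\in\mathcal M$. There are two tasks.

- *Model order* ($K\ge3$): return the number of atoms of $\nu$. Here we set $p=2K-2$.
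- *Means* ($K\ge2$): return as many points as $\nu$ has atoms, with a point at distance less than $\Delta/2$ from each atom. Here we set $p=2K-1$.

In both cases $p\ge3$, and we write $\varepsilon=w\Delta^p$.

A *design* is a list $\Phi=(\phi_1,\dots,\phi_m)$ of measurable functions $\phi_l:\mathbb R^D\to\mathbb C$ with $|\phi_l|\le1$. It may be random and may depend on all the parameters, but it is independent of the samples. It is a *Fourier design* if $\phi_l(x)=e^{\iota\langle t_l,x\rangle}$, with no restriction on the frequencies. The estimator sees the design and the sketch

$$\hat\Phi=\frac1n\sum_{r=1}^n\Phi(x_r)+2^{-b}\zeta. \tag{1}$$

Here $\zeta$ is an independent standard Gaussian vector in $\mathbb C^m=\mathbb R^{2m}$, and the integer $b$ models the numerical precision.

Let $n_F(m)$ be the least $n$ for which some Fourier design and some estimator solve the task with probability at least $3/4$ for every $\nu\in\mathcal M$. Define $n_*(m)$ in the same way for arbitrary designs. Our theorems concern the regime

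$$w\le c_0,\qquad \Delta\le c_0D^{-10},\qquad C_0\log(1/\varepsilon)\le b\le\varepsilon^{-1/10}, \tag{2}$$

where $c_0$ and $C_0$ depend only on $K$. The error in (1) is then far below the sampling error. In particular, it does not prevent an estimator from exploiting cancellation between nearby frequencies.

**Contributions:** In the regime (2), Theorem 1 shows that $n_F(m)\asymp(1+D^p/m)\varepsilon^{-2}$. This holds once $m$ exceeds a constant for the model order, and a constant times $D$ for the means. The lower bound covers every choice of frequencies and every estimator. Frequencies on random lines attain it.

Theorem 2 shows that, for arbitrary designs with $m\gtrsim D$, the factor $1+D^p/m$ is replaced by

$$L(m)=\min_{0\le j\le p/2}\left(D^j+\frac{D^{p-j}}m\right), \tag{3}$$

up to a factor $b$. The minimum is over integers $j$.

### 1.3 Paper Organization and Notations

Section 2 gives the algorithm and the result for Fourier designs. Section 3 treats general designs and random projections, and Section 4 discusses the limits of the results. The proofs are in the appendices.

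The constants $c,C$, and those implicit in $\asymp$, depend only on $K$. We write $\gamma=\mathcal N(0,I_D)$, $\|\cdot\|_r$ for Gaussian $L^r$ norms, and $|\cdot|$ for Euclidean and Frobenius norms. The Hermite tensors are defined by

$$e^{\langle t,x\rangle-|t|^2/2}=\sum_q\langle H_q(x),t^{\otimes q}\rangle/q!.$$

For a unit vector $v$, put $\mathrm{He}_{q,v}(x)=\langle H_q(x),v^{\otimes q}\rangle$. The symbol $\mathbb E_v$ denotes the average over the unit sphere, and $\operatorname{tr}^s$ contracts $s$ pairs of indices of a symmetric tensor.

## 2 Model Order and Mean Estimation from Few Fourier Measurements

### 2.1 Algorithm

The algorithm has an integer parameter $0\le j\le p/2$, and $j=0$ gives a Fourier design. For nonnegative integers $a,s$ with $s\le j$ and $a+s\le p-j$, define

$$M_{a,s}(\nu)=\int|\mu|^{2s}\mu^{\otimes a}\,d\nu(\mu),\qquad \hat M_{a,s}=\frac1n\sum_r\operatorname{tr}^sH_{a+2s}(x_r).$$

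The second tensor is an unbiased estimate of the first.

Draw independent $G_1,\dots,G_{2N}\sim\gamma$ and put $u_l=G_l/|G_l|$. For a small $h>0$, the following designs provide approximations $z_l^{a,s}$ of $\langle\hat M_{a,s},G_l^{\otimes a}\rangle$.

- If $j=0$, use the frequencies $hu_l,2hu_l,\dots,phu_l$. The function $F_l(t)=e^{t^2/2}\psi_n(tu_l)$ satisfies $F_l(0)=1$ and $F_l^{(a)}(0)=\iota^a\langle\hat M_{a,0},u_l^{\otimes a}\rangle$. Form its $a$-th forward difference quotient from the sketch, multiply by $(|G_l|/\iota)^a$, and take the real part.
- If $j\ge1$, use the features $h\langle\operatorname{tr}^sH_{a+2s}(x),u_l^{\otimes a}\rangle$, clipped to $[-1,1]$. Multiply the real part of each recorded value by $|G_l|^a/h$.

---

**Algorithm 1:** Model Order Selection and Mean Estimation from a Sketch

**input:** the vectors $G_l$, the numbers $z_l^{a,s}$, and a tolerance $\sigma$.

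1. For each $(a,s)$, let $\tilde M_{a,s}$ minimize $\sum_{l\le N}(z_l^{a,s}-\langle T,G_l^{\otimes a}\rangle)^2$ over $T\in M_{a,s}(\mathcal M)$.
2. Correct it with the remaining directions:
$$\bar M_{a,s}=\tilde M_{a,s}+\frac1{a!N}\sum_{l>N}\big(z_l^{a,s}-\langle\tilde M_{a,s},G_l^{\otimes a}\rangle\big)H_a(G_l).$$
3. Call $\nu'\in\mathcal M$ *plausible* if $|M_{2,0}(\nu')-\bar M_{2,0}|\le D\sigma$. Let $\mathcal V$ consist of all atoms of plausible measures, together with all $(y-y')/|y-y'|$ for such atoms with $|y-y'|\ge\Delta/2$.
4. Choose a plausible $\hat\nu$ with the fewest atoms such that
$$|\langle M_{a,s}(\hat\nu)-\bar M_{a,s},v_1\otimes\dots\otimes v_a\rangle|\le2^p\sigma$$
for all $(a,s)$ and all $v_i\in\mathcal V$.

**output:** the atoms of $\hat\nu$ and their number.

---

### 2.2 Parameter Setup of Algorithm 1

For a sufficiently large constant $C_1$, we take

$$N=\left\lfloor\frac m{2(p+1)^2}\right\rfloor,\qquad h=\varepsilon^3,\qquad \sigma=C_1\sqrt{\frac{D^j+D^{p-j}/N}n}.$$

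The design then has at most $m$ features.

**Proposition 1.** *Suppose that $\Delta\le cD^{-2}$, $b\ge C\log(1/\varepsilon)$ and $m\ge CD$. For a suitable constant $C_2$ and $n=\lceil C_2(D^j+D^{p-j}/m)\varepsilon^{-2}\rceil$, Algorithm 1 solves the task with probability at least $0.9$ for every $\nu\in\mathcal M$.*

### 2.3 Sampling Complexity of Fourier Designs

**Theorem 1.** *Assume (2). Let $m\ge C$ for the model order, and $m\ge CD$ for the means. Then*

$$n_F(m)\asymp\left(1+\frac{D^p}m\right)\frac1{w^2\Delta^{2p}}.$$

*The lower bound holds for every $m\ge1$.*

**Remark 1.** Even the raw samples require $n\ge c\varepsilon^{-2}$, so the factor $1+D^p/m$ is exactly the price of fixing the frequencies. For $CD\le m\le D^{2K-2}$, the means cost a factor of order $D/\Delta^2$ more than the model order. With raw samples the factor is $1/\Delta^2$.

**Remark 2.** For fixed $D$, $w$ and a fixed list of frequencies, the lower bound also holds for exact values of $\psi_n$, once $\Delta$ is below a threshold depending on the list. See Appendix D.3.

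The lower bound hides two moment-matched mixtures along a random direction $v$, as in Diakonikolas et al. (2017). Their densities differ, to leading order, by a multiple of $\varepsilon\,\mathrm{He}_{p,v}$. Counting dimensions cannot give the theorem: for even $p$, a single radial polynomial captures a fraction of order $D^{-p/2}$ of the squared norm of $\mathrm{He}_{p,v}$. The next proposition shows that $m$ exponentials typically capture only $O(m/D^p)$, even if they may be arbitrarily large on a small set.

**Proposition 2.** *Let $W$ be the real span of $1$, $\cos\langle t_l,\cdot\rangle$ and $\sin\langle t_l,\cdot\rangle$, $l\le m$. Let $2\le q\le2p$, and let $A$ satisfy $\gamma(A^c)\le D^{-4q}$. Put*

$$\mathcal N_A(g)=\sup\Big\{\int_Afg\,d\gamma:\ f\in W,\ \int_Af^2d\gamma\le1\Big\}.$$

*Then $\mathbb E_v\,\mathcal N_A(\mathrm{He}_{q,v})\le C\sqrt{m/D^q}$.*

The proof is a robust form of the catalecticant, or partial derivative, bound for sums of powers of linear forms (see Nisan & Wigderson, 1996). The rest of the lower bound shows, uniformly in the frequencies, that nonlinear processing of the sketch gains at most a constant factor.

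## 3 General Features and Random Projections

**Theorem 2.** *Assume (2), and let $m\ge CD$. With $L$ as in (3),*

$$\frac{c\,L(mb)}{w^2\Delta^{2p}}\le n_*(m)\le\frac{C\,L(m)}{w^2\Delta^{2p}}.$$

Since $L(mb)\ge L(m)/b$, the bounds agree up to a logarithm when $b\asymp\log(1/\varepsilon)$. At the corners $m\asymp D^{p-2j}$, with $j<p/2$, we have $L(m)\asymp D^j$, whereas the Fourier loss is $D^{2j}$. For the means of three components, the losses are as follows, up to that logarithm.

| $m\asymp$ | $D$ | $D^2$ | $D^3$ | $D^4$ | $D^5$ |
|---|---|---|---|---|---|
| best Fourier design | $D^4$ | $D^3$ | $D^2$ | $D$ | $1$ |
| best design | $D^2$ | $D^2$ | $D$ | $D$ | $1$ |

**Remark 3.** Random projections cannot replace PCA without loss. Under (2), suppose that a method sees all the samples, but only through a rank-$D'$ linear map chosen independently of them. Then it needs $n\ge c(D/D')^p\varepsilon^{-2}$ (Appendix C.1). A Johnson–Lindenstrauss map preserves the distances between the means, but multiplies the noise variance by about $D/D'$.

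## 4 Conclusions and Discussions

In the regime (2), the exponents of $w$ and $\Delta$ in [FA] are attainable from prescribed frequencies, with constants free of the dimension, exactly when $m\gtrsim D^p$. With fewer frequencies, the product $nm$ stays at least of order $D^p\varepsilon^{-2}$. Other features reduce this loss, but removing it still takes $mb\gtrsim D^p$.

The exponent $10$ in (2) is not optimized, and the theorems say nothing about constant separation. We do not treat the model order for $K=2$. Algorithm 1 involves nonconvex searches, and we make no claim about its running time.

## A Review of Standard Tools

Gaussian hypercontractivity gives $\|f\|_8\le C\|f\|_2$ for polynomials of degree $O(p)$ in any number of variables.

Hermite tensors of different orders are orthogonal, and $H_q$ has mean $\mu^{\otimes q}$ under $\mathcal N(\mu,I_D)$. Under $\gamma$,

$$\mathbb E\langle T,H_q\rangle^2\le q!\,|T|^2,\qquad |\mathbb E[fH_q]|^2\le q!\,\|f\|_2^2. \tag{4}$$

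For symmetric $T$ we have $|\operatorname{tr}^sT|\le D^{s/2}|T|$ and

$$\langle T,x^{\otimes q}\rangle=\sum_{s\le q/2}c_{q,s}\langle\operatorname{tr}^sT,H_{q-2s}(x)\rangle,\qquad c_{q,s}=\frac{q!}{2^ss!(q-2s)!}. \tag{5}$$

In particular $\mathbb E[\langle T,x^{\otimes q}\rangle H_q(x)]=q!\,T$.

If $x,y\sim\gamma$ are independent and $z=(x+y)/\sqrt2$, the generating function gives

$$\mathbb E[H_a(x)\otimes H_s(y)\mid z]=2^{-(a+s)/2}H_{a+s}(z). \tag{6}$$

We also use three published results.

- **VC dimension** (Goldberg & Jerrum, 1995). For a polynomial $P$ of degree $O(p)$, the sets $\{x:P(x,\theta)\ge0\}$, $\theta\in\mathbb R^r$, have VC dimension at most $Cr$.
- **Exponential sums** (Erdélyi, 2016, Theorem 2.3). If $f(t)=\sum_{i\le M}a_ie^{\iota\lambda_it}$ with real $\lambda_i$, then $\max_{[0,1]}|f|\le\frac{\pi M}2\|f\|_{L^2[0,1]}$.
- **Central limit theorem** (Zhai, 2018, Theorem 1.1). A sum of $k$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $\beta$ is within $W_2$-distance $5\sqrt d\,\beta(1+\log k)$ of the centered Gaussian with the same covariance.

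## B Proofs of the Upper Bounds

### B.1 Proof of Proposition 1

The constants are chosen in the order $C_1$, $C_2$, $c$. The hypothesis gives $D^p\le\varepsilon^{-1/2}$, and hence $\varepsilon^4D^p\le1/n$. In Steps 1–3 we fix $(a,s)$, drop it from the notation, and write $M=M(\nu)$.

**Step 1: the measurements.** The density of a sample with respect to $\gamma$ has $L^2$ norm at most $\sqrt e$. By Cauchy–Schwarz and hypercontractivity, a polynomial $f$ of degree at most $p$ has $L^4$ norm at most $C\|f\|_2$ under the sampling law. So (4) gives, for every fixed tensor $R$,

$$\mathbb E\langle\hat M-M,R\rangle^2\le CD^s|R|^2/n. \tag{7}$$

Write $z_l=\langle\hat M,G_l^{\otimes a}\rangle+|G_l|^ae_l$, and condition on the design.

For $j=0$, we have $|F_l^{(a+1)}|\le Cn^{-1}\sum_r(1+|\langle u_l,x_r\rangle|)^{a+1}$ on $[0,1]$. Thus $e_l$ has $L^2$ norm at most $Ch+C2^{-b}h^{-a}$.

For $j\ge1$, clipping $hf$ changes $f$ by at most $hf^2$. Thus $e_l$ has $L^2$ norm at most $ChD^s+2^{-b}/h$.

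In both cases this norm is at most $\varepsilon^2$.

**Step 2: the preliminary estimate.** We use the small-ball method of Koltchinskii & Mendelson (2015). Put $[T]^2=\mathbb E\langle T,G^{\otimes a}\rangle^2$, where $G\sim\gamma$. The Paley–Zygmund inequality and hypercontractivity give

$$\mathbb P\big(\langle T,G^{\otimes a}\rangle^2\ge[T]^2/2\big)\ge c.$$

For $T=\sum_{i\le2K}c_i\mu_i^{\otimes a}$, these events belong to a class of VC dimension at most $CD$. Since $N\ge CD$, the VC theorem gives an event $\Omega$ of probability at least $0.99$, depending only on $G_1,\dots,G_N$, on which

$$\frac1N\sum_{l\le N}\langle T,G_l^{\otimes a}\rangle^2\ge c[T]^2$$

for all such $T$ and all $a\le p$. On $\Omega$, the minimality of $\tilde M$ yields

$$[\tilde M-M]^2\le\frac CN\sum_{l\le N}(z_l-\langle M,G_l^{\otimes a}\rangle)^2.$$

By Step 1, both the right side and $[\hat M-M]^2$ have expectation at most $CD^{a+s}/n$. Therefore

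$$\mathbb E\big(\mathbf 1_\Omega[\hat M-\tilde M]^2\big)\le CD^{p-j}/n. \tag{8}$$

**Step 3: the correction.** Fix $R$ with $|R|=1$, and put $T=\hat M-\tilde M$. Condition on the samples and on the first $N$ directions with their measurements. The variables

$$\langle T,G_l^{\otimes a}\rangle\langle H_a(G_l),R\rangle/a!,\qquad l>N,$$

are then i.i.d., with mean $\langle T,R\rangle$ and second moment at most $C[T]^2$. The errors $e_l$ contribute at most $C\varepsilon^2D^{a/2}\le C/\sqrt n$ in $L^2$ to $\langle\bar M,R\rangle$. With (7) and (8), we obtain

$$\mathbb E\big(\mathbf 1_\Omega\langle\bar M-M,R\rangle^2\big)\le C(D^j+D^{p-j}/N)/n.$$

Let $V$ be the span of the true means, so $\dim V\le K$. Sum the last bound over an orthonormal basis of $V^{\otimes(a-r)}\otimes(\mathbb R^D)^{\otimes r}$ and apply Markov's inequality. For large $C_1$, with probability at least $0.9$, the projection of $\bar M_{a,s}-M_{a,s}(\nu)$ onto this space has norm at most $D^{r/2}\sigma$, for all $(a,s)$ and all $r\le a$. We work on this event, and take $C_2$ so large that $\sigma/\varepsilon$ is a small constant.

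**Step 4: the true measure passes the test.** Taking $(a,s,r)=(2,0,2)$ shows that $\nu$ is plausible. Let $y$ be an atom of a plausible $\nu'$, and let $u\perp V$ be a unit vector. Then

$$w\langle y,u\rangle^2\le\langle M_{2,0}(\nu')-M_{2,0}(\nu),u\otimes u\rangle\le2D\sigma.$$

Hence $\operatorname{dist}(y,V)^2\le2D\Delta^p\le\Delta^2/(16D)$. So every vector of $\mathcal V$ has norm at most $1$ and lies within $D^{-1/2}$ of $V$.

Split each $v_i\in\mathcal V$ into its components in $V$ and $V^\perp$. By Step 3 and the symmetry of the tensors,

$$|\langle\bar M_{a,s}-M_{a,s}(\nu),v_1\otimes\dots\otimes v_a\rangle|\le2^a\sigma.$$

Thus $\nu$ passes the test in line 4. It follows that $\hat\nu$ exists and has no more atoms than $\nu$.

**Step 5: the output is correct.** Suppose not. The open balls of radius $\Delta/2$ about the true means are disjoint, so some true mean $\mu$ is at distance at least $\Delta/2$ from every atom of $\hat\nu$. The other atoms of $\nu$ and $\hat\nu$ number at most $2K-1$. They number at most $2K-2$ if the order is wrong. In either task there are thus at most $p$ of them.

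Form as many disjoint pairs of these atoms as possible, up to $j$, and leave the rest single. There are at most $p-j$ groups. For each of these atoms $y$, let $e_y=(\mu-y)/|\mu-y|\in\mathcal V$. To each group we attach a factor vanishing on it.

- For a single atom $y$, take $\langle e_y,x-y\rangle$. Its value at $\mu$ is at least $\Delta/2$.
- For a pair with $|\langle e_y,e_{y'}\rangle|\ge1/2$, take $\langle x-y,x-y'\rangle$. Its modulus at $\mu$ is at least $\Delta^2/8$.
- For any other pair, there is $\beta=te_y+t'e_{y'}$ with $|t|,|t'|\le4$ and $\langle\beta,\mu-y\rangle=\langle\beta,\mu-y'\rangle=\Delta$. Take $\Delta-\langle\beta,\mu-x\rangle$, whose value at $\mu$ is $\Delta$.

The product $Q$ of these factors satisfies $|\int Q\,d(\nu-\hat\nu)|\ge cw\Delta^p=c\varepsilon$.

On the other hand, $Q$ is a combination of boundedly many terms $|x|^{2s}\prod_{i\le a}\langle v_i,x\rangle$ with bounded coefficients, where $s\le j$, $a+s\le p-j$ and $v_i\in\mathcal V$. Both measures pass the test, so $|\int Q\,d(\nu-\hat\nu)|\le C\sigma$. This is a contradiction. $\square$

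### B.2 Upper Bounds in Theorems 1 and 2

For $m\ge CD$, apply Proposition 1 with $j=0$ for Theorem 1, and with the best $j$ for Theorem 2.

It remains to treat the model order for $2C\le m<CD$. Project onto a uniformly random subspace of dimension $D'=\lfloor m/C\rfloor$. The squared length of a projected unit vector has law $\mathrm{Beta}(D'/2,(D-D')/2)$. So, with probability at least $0.95$, the projected means have separation at least $\Delta'=c\Delta\sqrt{D'/D}$.

Fourier features of the projection are Fourier features of the samples. Also $w\Delta'^p\ge\varepsilon^2$, so the precision suffices. Proposition 1 in dimension $D'$ therefore uses at most

$$C(1+D'^p/m)\,w^{-2}\Delta'^{-2p}\le C(D^p/m)\,\varepsilon^{-2}$$

samples. $\square$

## C Common Steps of the Lower Bounds

We assume (2), so $D^p\le\varepsilon^{-1/10}$. We write $o(1)$ for a quantity bounded by a function of $K$ and $\varepsilon$ that tends to zero with $\varepsilon$. The constant $c_0$ is chosen last and makes these quantities small.

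### C.1 Two Mixtures along a Hidden Direction

**Lemma 1.** *For each unit vector $v$ there are $\nu_{0,v},\nu_{1,v}\in\mathcal M$ such that no output is correct for both. The densities $\ell_{i,v}$ of the two mixtures with respect to $\gamma$ are at least $1/2$, and*

$$\ell_{1,v}-\ell_{0,v}=\sum_{q\ge p}\frac{\delta_q}{q!}\mathrm{He}_{q,v},\qquad |\delta_q|\le C\varepsilon\,2^q(p\Delta)^{q-p},$$

*where the $\delta_q$ do not depend on $v$.*

*Proof.* Put $\vartheta=(p+1)p^pw\le1$. Take the nodes $a_0=0$, $a_1=\vartheta$ and $a_i=i$ for $2\le i\le p$. Let $\lambda_i=\prod_{r\ne i}|a_i-a_r|^{-1}$. Then $p^{-p}\le\lambda_i\le1/\vartheta$ and $\lambda_0=1/(\vartheta p!)$.

Up to sign, $\sum_i(-1)^i\lambda_if(a_i)$ is the $p$-th divided difference of $f$. Hence the even and the odd $\lambda_i$ have the same sum $Z$, and $1/(\vartheta p!)\le Z\le(p+1)/\vartheta$. The weights $\lambda_i/Z\ge w$ define one probability measure on the even nodes and one on the odd nodes. They have the same moments of order below $p$.

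Subtract their common mean, scale by $\Delta$, and place them on the line $\mathbb Rv$. Both resulting measures lie in $\mathcal M$. If $p=2K-2$, they have $K$ and $K-1$ atoms. If $p=2K-1$, both have $K$ atoms, and the atom coming from $a_2$ is at distance at least $\Delta$ from every atom of the other measure. So no output is correct for both.

Jensen's inequality gives $\ell_{i,v}\ge e^{-p^2\Delta^2/2}\ge1/2$. The coefficient $\delta_q$ is the difference of the $q$-th moments. By the mean value theorem for divided differences, $|\delta_q|\le Z^{-1}\Delta^p\binom qp(p\Delta)^{q-p}$. $\square$

Let $g_v$ be the part of this series with $q\le5p/4$. Then

$$\|g_v\|_2\le C\varepsilon,\qquad \|\ell_{1,v}-\ell_{0,v}-g_v\|_2\le C\varepsilon D^{-p/2}. \tag{9}$$

Fix a design, and let $d_v$ be the total variation distance between the laws of $\hat\Phi$ under the two mixtures. It suffices to prove $\mathbb E_vd_v<1/2$ for every fixed design. Indeed, the success probability averaged over $v$, the two mixtures and a random design is then below $3/4$.

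For any density $\ell$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{TV}(\ell^{\otimes n},\ell_{1,v}^{\otimes n})\le\sqrt n\,\|\ell-\ell_{1,v}\|_2. \tag{10}$$

So even the raw samples require $n\ge c\varepsilon^{-2}$. This proves both lower bounds for $m>D^p$. From now on we may assume

$$m\le D^p,\qquad c\varepsilon^{-2}\le n\le D^p\varepsilon^{-2}\le2^b. \tag{11}$$

For Remark 3, let $P$ be the orthogonal projection onto the row space of the linear map. Projecting multiplies $\delta_q$ by $|Pv|^q$. So (10) bounds the average distance by $C\varepsilon\sqrt n\,\mathbb E_v|Pv|^p\le C\varepsilon\sqrt n\,(D'/D)^{p/2}$, which proves the remark.

### C.2 Reduction to Shifts

Regard $\Phi$ as a map into $\mathbb R^{2m}$. Put $\tau=2^{-b}$ and $k=\lfloor n/32\rfloor$. Let $S$ be a sum of $k$ independent copies of $Y=\Phi(X)+\tau\zeta$, where $X\sim\gamma$.

Given a set $A$ with $\gamma(A)\ge3/4$, let $S_A$ be an independent sum of the same kind with $X\sim\gamma(\cdot\mid A)$. For a deterministic vector $u$, define

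$$\omega(u)=\mathrm{TV}(S+S_A,\ S+S_A+u)\le\mathrm{TV}(S,S+u).$$

**Lemma 2.** *Let $g$ be a mean-zero polynomial of degree at most $5p/4$ with $\|g\|_2\le\|g_v\|_2$. There are a function $\tilde g$ vanishing outside $A$ and i.i.d. pairs $(X_r,X_r')$, $r\le n$, with the following properties. Writing $U=\sum_r(\Phi(X'_r)-\Phi(X_r))$, we have*

$$\|\tilde g-g\|_2\le C\varepsilon(\gamma(A^c)+\varepsilon)^{1/4}, \tag{12}$$

$$d_v\le\sqrt n\,\|\ell_{1,v}-\ell_{0,v}-\tilde g\|_2+\mathbb E\,\omega(U)+o(1), \tag{13}$$

*and, for every bounded real function $\theta$,*

$$\mathbb E\Big(\sum_r(\theta(X_r')-\theta(X_r))\Big)^2\le n^2\langle\theta,\tilde g\rangle^2+4n\sqrt\varepsilon\int_A\theta^2d\gamma. \tag{14}$$

*Proof.* Let $E=A\cap\{|g|\le\sqrt\varepsilon\}$, so that $\gamma(E^c)\le\gamma(A^c)+C\varepsilon\le1/2$. Let $\bar g$ be the average of $g$ on $E$, and put $\tilde g=(g-\bar g)\mathbf 1_E$. Then $\tilde g$ has mean zero and $|\tilde g|\le2\sqrt\varepsilon$. Moreover,

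$$\|\tilde g-g\|_2\le3\|g\mathbf 1_{E^c}\|_2\le3\|g\|_4\,\gamma(E^c)^{1/4},$$

which gives (12).

The densities $\ell_{0,v}$ and $\ell_{0,v}+\tilde g$ are both at least $1/4$. Couple $X$ and $X'$ with these densities as follows.

- With probability $1/8$, take $X=X'\sim\gamma$.
- With probability $1/16$, take $X=X'\sim\gamma(\cdot\mid A)$.
- With probability $\int\tilde g_+d\gamma$, draw $X$ and $X'$ from the normalized densities $\tilde g_-$ and $\tilde g_+$.
- Otherwise, draw $X=X'$ from the remaining common mass.

Then $\theta(X')-\theta(X)$ has mean $\langle\theta,\tilde g\rangle$ and second moment at most $2\int\theta^2|\tilde g|\,d\gamma$. This gives (14).

With probability $1-o(1)$, each of the first two cases occurs at least $k$ times among the $n$ pairs. The noise in $n\hat\Phi$ has variance $n^2\tau^2\ge2k\tau^2$. So, given which cases occurred, the two versions of $n\hat\Phi$ are $S+S_A+R$ and $S+S_A+R+U$, with $(S,S_A)$ independent of $(R,U)$. Their distance is therefore at most $\mathbb E\,\omega(U)+o(1)$. Adding (10) gives (13). $\square$

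### C.3 An Entropy Bound

Bounding the effect of a shift by an entropy increment is a standard idea for random walks; see Benjamini et al. (2015).

**Lemma 3.** *There is a probability measure $\rho$ on $\mathbb R^{2m}$ such that, for all $u$,*

$$\mathrm{TV}(S,S+u)^2\le\int|1-e^{\iota\langle\xi,u\rangle}|^2d\rho(\xi),\qquad \int\big(1-|\mathbb Ee^{\iota\langle\xi,Y\rangle}|^2\big)d\rho(\xi)\le\frac{Cmb}n.$$

*Proof.* Let $\rho$ have as its density the squared modulus of the unitary Fourier transform of the square root of the density of $S$. By Plancherel's theorem, the first integral is the squared Hellinger distance $\mathsf H^2(S,S+u)$. We use $\mathrm{TV}^2\le\mathsf H^2\le\mathrm{KL}$, which gives the first claim.

Let $S'=Y_1+\dots+Y_{k+1}$. Each coordinate of $Y$ has variance at most $1+\tau^2$, and the differential entropy of $Y$ is at least that of $\tau\zeta$. By independence,

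$$k\,I(Y_1;S')\le I(Y_1,\dots,Y_k;S')\le m\log\big((k+1)(1+\tau^{-2})\big)\le Cmb.$$

Now $I(Y_1;S')$ is the average of $\mathrm{KL}(S+y\,\|\,S')$ over $y\sim Y$. By the triangle inequality, the average of $\mathsf H^2(S+y,S+y')$ over independent $y,y'\sim Y$ is at most $4I(Y_1;S')$. This average is twice the second integral. $\square$

## D Proof of the Lower Bound in Theorem 1

### D.1 Proof of Proposition 2

Let $x,y,G\sim\gamma$ be independent. Put $z=(x+y)/\sqrt2$ and $v=G/|G|$. Define

$$\kappa(x;y,G)=2^{q/2}\sum_{s\le q/2}c_{q,s}\langle H_{q-s}(x),\,H_{q-2s}(G)\otimes H_s(y)\rangle.$$

By (5) and (6), $\mathbb E[\kappa\mid z,G]=\langle H_q(z),G^{\otimes q}\rangle=|G|^q\mathrm{He}_{q,v}(z)$.

Let $f_v\in W$ attain $\mathcal N_A(\mathrm{He}_{q,v})$. It is a normalized orthogonal projection, so it can be chosen measurably. Since $\mathbb E|G|^q\ge D^{q/2}$,

$$J:=\mathbb E\big[(\mathbf 1_Af_v)(z)\,\kappa(x;y,G)\big]\ge D^{q/2}\,\mathbb E_v\mathcal N_A(\mathrm{He}_{q,v}).$$

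We must show that $J\le C\sqrt m$.

Expand $\kappa=\sum_\alpha\chi_\alpha(x)\kappa_\alpha(y,G)$ in the orthonormal Hermite polynomials $\chi_\alpha$ of degree at most $q$. There are at most $CD^q$ of them. Apply the second inequality of (4) in $x$, and the first in $G$ and $y$. For all coefficient vectors $(\beta_\alpha)$, this gives

$$\Big\|\sum_\alpha\beta_\alpha\kappa_\alpha\Big\|_2\le C|\beta|. \tag{15}$$

In particular, $\|\kappa\|_4\le C\|\kappa\|_2\le CD^{q/2}$.

Take $N_0=D^{2q}$ independent copies $x_i$ of $x$, and put $z_i=(x_i+y)/\sqrt2$. Define

$$\mathbf f=N_0^{-1/2}\big((\mathbf 1_Af_v)(z_i)\big)_i,\qquad \mathbf k=N_0^{-1/2}\big(\kappa(x_i;y,G)\big)_i.$$

Then $J=\mathbb E\langle\mathbf f,\mathbf k\rangle$ and $\mathbb E|\mathbf f|^2\le1$.

The event that some $z_i\notin A$ has probability at most $D^{-2q}$. By Hölder's inequality, applied to each coordinate, it contributes at most $\|\kappa\|_4D^{-q/2}\le C$ to $J$.

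Outside this event, $\mathbf f$ lies in the span of the vectors

$$\big(e^{\iota\langle t,x_i\rangle/\sqrt2}\big)_i,\qquad t\in\{0,\pm t_1,\dots,\pm t_m\}.$$

This span has dimension at most $2m+1$ and does not depend on $y$ or $G$. Let $P$ be the orthogonal projection onto it, and let $\Xi=N_0^{-1}\sum_i\chi(x_i)\chi(x_i)^{\mathrm T}$. Applying (15) to each vector of an orthonormal basis of the span gives

$$\mathbb E_{y,G}|P\mathbf k|^2\le Cm\|\Xi\|_{\mathrm{op}}.$$

Finally,

$$\mathbb E\|\Xi\|_{\mathrm{op}}\le1+\mathbb E|\Xi-I|\le1+\big(\mathbb E|\chi(x)|^4/N_0\big)^{1/2}\le C.$$

By Cauchy–Schwarz, $J\le C+(\mathbb E|P\mathbf k|^2)^{1/2}\le C\sqrt m$. $\square$

### D.2 Shifts of a Fourier Sketch

We first remove outliers, in the manner of Dunagan & Vempala (2004). For a set $A$, let $\bar\Phi$ be the average of $\Phi$ on $A$, and put

$$\Gamma=\tau^2I+\int_A(\Phi-\bar\Phi)(\Phi-\bar\Phi)^{\mathrm T}d\gamma,\qquad |u|_*=|\Gamma^{-1/2}u|.$$

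**Lemma 4.** *There is a set $A$ with $\gamma(A^c)\le D^{-5p}$ on which $|\Phi-\bar\Phi|_*^2\le\Lambda:=4mbD^{5p}$.*

*Proof.* Start with $A_0=\mathbb R^D$. Obtain $A_{i+1}$ from $A_i$ by deleting the points that violate the inequality for the current $\bar\Phi_i$ and $\Gamma_i$. Recentering only decreases a second moment matrix, so

$$\Gamma_{i+1}\preceq\Gamma_i-\int_{A_i\setminus A_{i+1}}(\Phi-\bar\Phi_i)(\Phi-\bar\Phi_i)^{\mathrm T}d\gamma.$$

By concavity, $\log\det\Gamma_{i+1}\le\log\det\Gamma_i-\Lambda\,\gamma(A_i\setminus A_{i+1})$. The total decrease is at most $2m\log(1+\tau^{-2})\le4mb$. Hence the total deleted mass is at most $D^{-5p}$. Take $A=\bigcap_iA_i$ and pass to the limit. $\square$

The next lemma says that a short exponential sum cannot hide its variation in multiples of $2\pi$.

**Lemma 5.** *For $f\in W$ and independent $X,X'\sim\gamma$,*

$$\mathbb E\min\{1,|f(X)-f(X')|^2\}\le Cm^2D^2\big(1-|\mathbb Ee^{\iota f(X)}|^2\big).$$

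*Proof.* First let $f$ be a real exponential sum with at most $2m+1$ terms on $[0,1]$. For $0\le t\le1/2$, let $f_t(x)=f(x+t)-f(x)$ on $[0,1-t]$. The maximum of $|f_t|$ is continuous in $t$, vanishes at $t=0$, and reaches at least half the oscillation $\operatorname{osc}f$. Choose $t$ with $\max|f_t|=\frac12\min\{1,\operatorname{osc}f\}$. Erdélyi's inequality gives

$$\min\{1,\operatorname{osc}f\}^2\le Cm^2\int f_t^2\le Cm^2\int|e^{\iota f_t}-1|^2\le Cm^2\operatorname{Var}_{[0,1]}(e^{\iota f}).$$

By rescaling, the same holds for the uniform law on any interval.

The one-dimensional Gaussian is a mixture of uniform laws on intervals $[-r,r]$. Two independent points both lie in the larger of their two intervals. Also, the average conditional variance is at most the variance. This proves the lemma for $D=1$.

In general, pass from $X$ to $X'$ one coordinate at a time, and apply the one-dimensional bound conditionally on the other coordinates. The triangle inequality for $\min\{1,|\cdot|\}$ and Cauchy–Schwarz give the factor $D^2$. $\square$

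**Lemma 6.** *For a Fourier design and the set $A$ of Lemma 4, we have $\omega(u)\le|u|_*/\sqrt k+o(1)$, uniformly in $u$.*

*Proof.* Fix $\xi$, and put $f=\langle\xi,\Phi-\bar\Phi\rangle$ and $s^2=\xi^{\mathrm T}\Gamma\xi=\tau^2|\xi|^2+\int_Af^2d\gamma$. We claim that

$$\min\{1,s^2\}\le C\Lambda m^2D^2\big(1-|\mathbb Ee^{\iota\langle\xi,Y\rangle}|^2\big). \tag{16}$$

Note that $|\mathbb Ee^{\iota\langle\xi,Y\rangle}|^2=|\mathbb Ee^{\iota f}|^2e^{-\tau^2|\xi|^2}$. If $\tau^2|\xi|^2\ge s^2/2$, the Gaussian factor gives (16).

Otherwise $\int_Af^2d\gamma\ge s^2/2$. On $A\times A$, the function $|f(X)-f(X')|^2$ then has integral at least $s^2/2$ and is bounded by $4\Lambda s^2$. Therefore

$$\mathbb E\min\{1,|f(X)-f(X')|^2\}\ge\min\{1,s^2\}/(8\Lambda),$$

and Lemma 5 gives (16).

Since $|1-e^{\iota\langle\xi,u\rangle}|^2\le(4+|u|_*^2)\min\{1,s^2\}$, Lemma 3 now yields the crude bound

$$\mathrm{TV}(S,S+u)\le C(2+|u|_*)\sqrt{\Lambda m^3D^2b/n}. \tag{17}$$

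Apply Zhai's theorem to $\Gamma^{-1/2}(\Phi-\bar\Phi)$ under $\gamma(\cdot\mid A)$, and add back the mean and the noise. This couples $S_A$, independently of $S$, with a Gaussian vector $Z$ such that

$$\operatorname{Cov}Z\succeq k\Gamma,\qquad \mathbb E|S_A-Z|_*\le C\sqrt{m\Lambda}\log n.$$

By (17), (11) and (2),

$$\mathrm{TV}(S+S_A,S+Z)\le C\Lambda m^2D\sqrt{b/n}\,\log n\le Cb^{3/2}D^{8p+1}\varepsilon\log(1/\varepsilon).$$

Since $p\ge3$, we have $D^{8p+1}\le\varepsilon^{-5/6}$. Also $b^{3/2}\le\varepsilon^{-3/20}$. So the right side is at most $C\varepsilon^{1/60}\log(1/\varepsilon)=o(1)$. Finally, $\mathrm{TV}(Z,Z+u)\le|u|_*/\sqrt k$, and the triangle inequality finishes the proof. $\square$

### D.3 Completion of the Proof

Apply Lemma 2 with $g=g_v$ and the set $A$ of Lemma 4, and call the resulting function $\tilde g_v$. By (9) and (12), the first term of (13) is at most $C\varepsilon\sqrt{n/D^p}$.

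Sum (14) over the coordinates $\theta$ of $\Gamma^{-1/2}(\Phi-\bar\Phi)$. Their Gram matrix on $A$ is at most the identity, so

$$\mathbb E|U|_*^2\le n^2\mathcal N_A(\tilde g_v)^2+8nm\sqrt\varepsilon.$$

Proposition 2 applies to every $q$ with $p\le q\le5p/4$. Together with (12), it gives $\mathbb E_v\mathcal N_A(\tilde g_v)\le C\varepsilon\sqrt{m/D^p}$. Since $m\sqrt\varepsilon=o(1)$, Lemma 6 and (13) give

$$\mathbb E_vd_v\le C\varepsilon\sqrt{nm/D^p}+o(1).$$

This is below $1/2$ when $n\le c(D^p/m)\varepsilon^{-2}$. $\square$

*Proof of Remark 2.* Discard zero, repeated and opposite frequencies. The coordinates of $\Phi$ and the constant function are then linearly independent. So the analytic map $(x_1,\dots,x_{2m})\mapsto\sum_r\Phi(x_r)$ has full rank almost everywhere, and its value at independent Gaussian points has a density.

Since $\ell_{i,v}\ge1/2$, the exact sum $\sum_{r\le n}\Phi(x_r)$ contains such an independent summand with probability tending to one as $\Delta\to0$. Take $b=\lfloor\varepsilon^{-1/10}\rfloor$, so that $n2^{-b}\to0$. By continuity of translation in $L^1$, the distance between the exact and the noisy sketch tends to zero, uniformly in $i$ and $v$. $\square$

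## E Proof of the Lower Bound in Theorem 2

The argument is related to the trace bounds for information-constrained inference of Acharya et al. (2020). Here Lemma 3 takes the place of a constraint on each sample.

Put $B=mb$. Consider the operator $\mathbb E_v[g_v\otimes g_v]$ on the mean-zero polynomials of degree at most $5p/4$. Let $\Pi$ project onto its top $B$ eigenvectors, or onto the whole space if its dimension is smaller. Put $\eta=\mathbb E_v\|\Pi g_v\|_2^2$ and $g'_v=g_v-\Pi g_v$. Every remaining eigenvalue is at most $\eta/B$, so

$$\mathbb E_v\langle\theta,g_v'\rangle^2\le(\eta/B)\|\theta\|_2^2\quad\text{for all }\theta\in L^2(\gamma). \tag{18}$$

**Step 1: $\eta\le C\varepsilon^2/L(B)$.** Fix $q$ with $p\le q\le5p/4$, and put $T_f=\mathbb E[fH_q]$. By (4) and (5),

$$D^q\,\mathbb E_v\langle f,\mathrm{He}_{q,v}\rangle^2\le\mathbb E\langle T_f,G^{\otimes q}\rangle^2\le C\sum_{s\le q/2}|\operatorname{tr}^sT_f|^2.$$

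The map $f\mapsto\operatorname{tr}^sT_f$ has squared norm at most $CD^s$ and rank at most $D^{q-2s}$. Summing over an orthonormal basis of the range of $\Pi$ gives

$$\mathbb E_v\|\Pi\,\mathrm{He}_{q,v}\|_2^2\le C\sum_{s\le q/2}\min\{BD^{s-q},D^{-s}\}.$$

Each term is at most $2/L(B)$. For $s\le p/2$ this follows from (3). For $s>p/2$ it follows from $L(B)\le2D^{\lceil p/2\rceil}$. Summing over $q$ proves the claim.

**Step 2: the distance between the sketches.** Apply Lemma 2 with $g=g_v'$ and $A=\mathbb R^D$. By (9), (12) and Step 1, the first term of (13) has average at most $C\varepsilon\sqrt{n/L(B)}$.

For each $\xi$, choose a real $\alpha$ with $e^{-\iota\alpha}\,\mathbb Ee^{\iota\langle\xi,\Phi(X)\rangle}\ge0$, where $X\sim\gamma$. Let $\theta_\xi(x)\in(-\pi,\pi]$ be congruent to $\langle\xi,\Phi(x)\rangle-\alpha$ modulo $2\pi$. Then

$$\|\theta_\xi\|_2^2\le\frac{\pi^2}4\,\mathbb E|e^{\iota\theta_\xi}-1|^2\le\frac{\pi^2}2\big(1-|\mathbb Ee^{\iota\langle\xi,Y\rangle}|^2\big).$$

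Lemma 3 gives $\int\|\theta_\xi\|_2^2\,d\rho\le CB/n$. Moreover,

$$|1-e^{\iota\langle\xi,U\rangle}|\le\Big|\sum_r(\theta_\xi(X_r')-\theta_\xi(X_r))\Big|.$$

Neither $\rho$ nor $\theta_\xi$ depends on $v$. So Lemma 3, (14), (12) and (18) give

$$\mathbb E_v\mathbb E\,\omega(U)^2\le C\Big(n^2\big(\eta/B+\varepsilon^{5/2}\big)+n\sqrt\varepsilon\Big)\frac Bn\le Cn\eta+C\varepsilon^{1/5}.$$

The last step uses $B\le\varepsilon^{-1/5}$ and $n\varepsilon^2\le\varepsilon^{-1/10}$. Hence

$$\mathbb E_vd_v\le C\varepsilon\sqrt{n/L(B)}+o(1),$$

which is below $1/2$ when $n\le cL(mb)\varepsilon^{-2}$. $\square$
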